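# How light can a Controlled Minibatch Algorithm be? A tight worst-case bound for non-convex finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled minibatch algorithms, such as CMA and CMA Light, run incremental gradient epochs and occasionally correct them with an extrapolation linesearch. We determine how rare these corrections can be in the worst case, on smooth non-convex finite sums of unrestricted dimension. For every small $\epsilon$ and every bound on the inner stepsizes, we construct a problem with non-negative coercive components on which reaching gradient norm $\epsilon$ takes either $\Omega(\epsilon^{-3})$ epochs or $\Omega(\epsilon^{-2})$ corrections. This holds even if stepsizes, data orders and corrections are chosen with full knowledge of the problem. It follows from a condition on the extrapolation factors that is necessary and, up to an absolute constant, sufficient. If extrapolation is done by the geometric linesearch of CMA, the second alternative costs $\Omega(\epsilon^{-2}\log(1/\epsilon))$ evaluations of the whole objective. CMA attains this order, so no change of its acceptance test can reduce the order of its worst-case number of passes over the data.

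## 1 Introduction

We study the problem
$$
\min_{w\in\mathbb R^n} f(w)=\sum_{p=1}^P f_p(w),\qquad P\ge2,
$$
where the components are smooth and possibly non-convex. We write $\bar f=f/P$ and call $w$ *$\epsilon$-stationary* if $\|\nabla\bar f(w)\|\le\epsilon$.

Incremental Gradient (IG) and Random Reshuffling (RR) take one step per component in each epoch. With suitable stepsizes they find an $\epsilon$-stationary point in $O(\epsilon^{-3})$ epochs [4, 5]. Malinovsky, Mishchenko and Richtárik [6] reduced this to $O(\epsilon^{-2})$ by taking short inner steps and extrapolating the displacement of *every* epoch.

The Controlled Minibatch Algorithm (CMA) [2] is meant to lie between these two schemes. It accepts the end point of an epoch whenever a watchdog test is passed, and otherwise it may extrapolate by a linesearch. Coppola, Liuzzi and Palagi [1] proposed CMA Light, which applies the test to the losses accumulated during the epoch. After initialization, it evaluates $f$ only in the linesearch, which is expected to be called very seldom. F-CMA [3] develops the same idea. This raises a question: can a method that seldom intervenes keep any of the gain from $\epsilon^{-3}$ to $\epsilon^{-2}$?

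The lower bounds we know do not answer it. Those for shuffling methods [7–10] treat constant stepsizes without extrapolation, on convex or Polyak–Łojasiewicz objectives. The bounds in [11] allow an outer stepsize, but concern local SGD on convex problems. Oracle bounds for non-convex finite sums [13] are of order $\epsilon^{-2}$ and cannot separate the two schemes. The recent survey [12] lists no non-convex lower bound specific to reshuffling, with or without outer stepsizes.

We show that the answer is no. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\sigma$ a bound on the deviation of the component gradients from their mean. Put $N=L\Delta/\epsilon^2$. Put $R=\sigma/\epsilon$ if the order is cyclic, and $R=\sigma/(\epsilon\sqrt P)$ if the method may choose the order. Let $\rho_k$ be the factor by which the displacement of epoch $k$ is multiplied: $0$ for a rejection, $1$ for an acceptance, and more than $1$ for an extrapolation. When $N$ and $R$ exceed absolute constants, we construct a problem of dimension at most $N+P+1$ on which every run that reaches an $\epsilon$-stationary point satisfies
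$$
\sum_k\min\{1,\rho_k/R\}\ \ge\ cN, \tag{1}
$$
with $c>0$ absolute. Conversely, any factors satisfying (1) with $c=16$ succeed for suitable stepsizes and orders. For fixed $P,L,\Delta,\sigma$ and $\epsilon\to0$, there are three worst-case consequences.

- A method using $o(\epsilon^{-3})$ epochs must correct $\Omega(\epsilon^{-2})$ of them. This is the order of the iteration count of gradient descent, and it remains necessary if the corrections are full-gradient steps.
- Extrapolation factors bounded by $\rho$ save at most a factor $O(\rho)$ in epochs.
- A method with bounded inner stepsizes that extrapolates only by the linesearch of [1, 2] needs $\Omega(\epsilon^{-3})$ epochs or $\Omega(\epsilon^{-2}\log(1/\epsilon))$ evaluations of $f$.

The construction uses several known ideas. These are the zero-chains of Carmon et al. [14], a smooth selection of the active coordinate in the spirit of [15], and the alternation of odd and even links [16]. Components differing by linear terms, and the drift they produce against an asymmetric potential, appear in [7, 8, 17]. The new ingredient makes one variable travel repeatedly toward the tip of a cone, out of which long inner steps are pushed. Progress toward the tip is measured by a convex function. Its convexity allows an estimate for one epoch to be extended to every extrapolation of that epoch.

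Section 2 gives the setting and the sufficiency of (1). Section 3 proves the lower bound. Section 4 applies it to CMA and CMA Light, and Section 5 concludes.

## 2 Initial assumptions and background

**Assumption 1.** The function $f$ is coercive and $\bar f(w^0)-\min\bar f\le\Delta$.

**Assumption 2.** Every $\nabla f_p$ is $L$-Lipschitz.

**Assumption 3.** Every $f_p$ is non-negative and coercive.

**Assumption 4.** For all $p$ and $w$, $\|\nabla f_p(w)-\nabla\bar f(w)\|\le\sigma$.

The first three are the assumptions of [1]. Adding the fourth only strengthens a lower bound. We consider the following general scheme.

> **Algorithm 1: controlled minibatch iteration.** For $k=0,1,\dots$:
>
> 1. Choose indices $h^k_1,\dots,h^k_P$ and stepsizes $\zeta_1^k,\dots,\zeta_P^k\ge0$. Set $\tilde w_0^k=w^k$ and
> $$\tilde w_i^k=\tilde w_{i-1}^k-\zeta_i^k\nabla f_{h_i^k}(\tilde w_{i-1}^k),\qquad i=1,\dots,P.$$
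> 2. Make one of three moves.
>    - *Rejection:* $w^{k+1}=w^k$.
>    - *Move with factor $\rho_k\ge1$:* $w^{k+1}=w^k+\rho_k(\tilde w_P^k-w^k)$.
>    - *Free move:* $w^{k+1}$ is any point of $w^0+\operatorname{span}\{\nabla f_p(\tilde w_i^l)\}$, where $p$ and $i$ are arbitrary and $l\le k$ ranges over the non-rejected epochs.

Free moves include damped steps, full-gradient steps, averaging, and returns to earlier iterates. A *correction* is a free move or a move with $\rho_k>1$. The choices may be random and may use any information about the problem.

We treat two models:

- in the **cyclic model**, $h_i^k=i$ and $R=\sigma/\epsilon$;
- in the **free-order model**, the indices are arbitrary, repetitions included, and $R=\sigma/(\epsilon\sqrt P)$.

In both, $N=L\Delta/\epsilon^2$, and the *weight* of epoch $k$ is
$$
b_k=\begin{cases}0&\text{for a rejection},\\ \min\{1,\rho_k/R\}&\text{for a move with factor }\rho_k,\\ 1&\text{for a free move.}\end{cases}
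$$

The next result adapts the argument of [6] to variable factors. It is the benchmark for the lower bound.

**Proposition 1.** *Let Assumptions 1, 2 and 4 hold and let $R\ge1$. Fix $\rho_0,\dots,\rho_{K-1}\ge1$ with $\sum_k b_k\ge16N$, and take $\zeta_i^k=b_k/(4LP\rho_k)$. In the free-order model, use independent uniform permutations. Then*
$$\min_{k<K}\mathbb E\|\nabla\bar f(w^k)\|^2\le\epsilon^2 .$$

*Proof.* Condition on $w=w^k$, drop the index $k$, and put
$$
g=\nabla\bar f(w),\qquad \tilde g=\frac1P\sum_{i=1}^P\nabla f_{h_i}(\tilde w_{i-1}),\qquad D=\frac{L^2}P\sum_{i=1}^P\|\tilde w_{i-1}-w\|^2 .
$$
Then $\|\tilde g-g\|^2\le D$. With $\xi_i=\sum_{l\le i}(\nabla f_{h_l}(w)-g)$, we have
$$\|\tilde w_i-w\|\le\zeta\big(P\|g\|+\|\xi_i\|+P\sqrt D\big).$$
In the cyclic model, $\|\xi_i\|\le P\sigma$. For a uniform permutation, the variance formula for sampling without replacement gives $\mathbb E\|\xi_i\|^2\le \frac{i(P-i)}{P-1}\sigma^2\le P\sigma^2$. In both models, therefore, $\mathbb E\|\xi_i\|^2\le(PR\epsilon)^2$. Since $LP\zeta\le1/(4R)$,
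$$\mathbb ED\le\frac3{16R^2}\big(\|g\|^2+R^2\epsilon^2+\mathbb ED\big),$$
and so $\mathbb ED\le(\|g\|^2+\epsilon^2)/4$.

The update is $w^{k+1}=w-\beta\tilde g$ with $\beta=b_k/(4L)\le1/L$. By the descent lemma,
$$
\mathbb E\bar f(w^{k+1})\le\bar f(w)-\frac\beta2\big(\|g\|^2-\mathbb ED\big)\le\bar f(w)-\frac{b_k}{32L}\big(3\|g\|^2-\epsilon^2\big).
$$
Summing gives $\sum_kb_k\big(3\mathbb E\|\nabla\bar f(w^k)\|^2-\epsilon^2\big)\le32L\Delta\le2\epsilon^2\sum_kb_k$, and the claim follows. ∎

## 3 A lower bound for controlled minibatch algorithms

Throughout this section $R\ge R_0:=2\cdot10^5$, and $t_+=\max\{t,0\}$. Constants are not optimized. We build the problem in normalized units and rescale it at the end.

### 3.1 The problem

Fix a $C^\infty$ function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, $0\le s'\le2$, and $s'\ge1$ on $[\frac14,\frac34]$. Define
$$
r(u)=\int_{-\infty}^u s(t+7)\,s(2-t)\,dt,\qquad \psi(u)=\int_u^\infty s(-5-t)\,dt .
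$$
Then $0\le r\le9$, $0\le r'\le1$, and $r'=1$ on $[-6,1]$. Also $-1\le\psi'\le0$, with $\psi=0$ on $[-5,\infty)$ and $\psi'=-1$ on $(-\infty,-6]$.

Let $J=(-\infty,-\frac14]\cup[\frac14,2]$. Fix a $C^\infty$ function $\varphi$ with minimum value $0$ such that
$$
\varphi'(0)=0,\qquad \varphi'\le0\text{ on }[-\tfrac14,\tfrac14],\qquad \varphi'=-41\text{ on }J,\qquad\varphi'=1\text{ on }[3,\infty).
$$

The variable is $w=(x,z,y)\in\mathbb R^T\times\mathbb R\times\mathbb R^P$, where $T\ge2$ is even, and $w^0=0$. Put
$$
\omega(y)=\sqrt{1+\|y\|^2},\qquad u_+=z-\omega(y),\qquad u_-=-z-\omega(y).
$$
Write $u_j=u_-$ for odd $j$ and $u_j=u_+$ for even $j$. For $j\le T$ and $m\le2T$, set
$$
s_{2j-1}=s(x_j+\tfrac12),\qquad s_{2j}=s(x_j-1),\qquad \pi_m=(1-s_m)\prod_{l<m}s_l .
$$
For independent trials with success probabilities $s_l$, the number $\pi_m$ is the probability that the first failure occurs at trial $m$. In particular, $\sum_m\pi_m\le1$. Define
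$$
V=-\sum_{j=1}^T\Big[\pi_{2j-1}\,r(u_j)+\pi_{2j}\big(r(u_j)+s(u_j)\big)\Big],
$$
$$
F=\sum_{j=1}^T\varphi(x_j)+V+\psi(u_+)+132\,\psi(u_-).
$$
As Lemma 3 will show, $x_j$ can leave zero only after a visit to a point with $u_j>0$. Hence $z$ must alternate between values below $-1$ and above $1$. The last term of $F$ pushes $z$ down outside the smoothed cone $z+\omega(y)<6$.

Regard $F$ as a function of $(x,u_+,u_-)$ and let $a_\pm=-\partial F/\partial u_\pm$. Then
$$
\partial_zF=a_--a_+,\qquad\nabla_yF=(a_++a_-)\,\frac{y}{\omega(y)}, \tag{2}
$$
$$
0\le a_+\le4,\qquad0\le a_-\le135,\qquad a_-\ge132\ \text{ if }z+\omega(y)\ge6. \tag{3}
$$
In particular, $\|\nabla_yF\|\le139$.

We next define the components. Let $S=\sigma/(2\epsilon)$, so that $S\ge R/2$. Let $q=\lfloor P/2\rfloor$, and call steps $1,\dots,q$ and steps $q+1,\dots,P$ the two *halves* of an epoch. With $e_p$ the coordinate vectors of $\mathbb R^P$, take:

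- in the cyclic model, $v_p=Se_1$ for $p\le q$ and $v_p=-\frac q{P-q}Se_1$ for $p>q$;
- in the free-order model, $v_p=S(e_p-\frac1P\mathbf 1)$. This is the simplex familiar from the Steinitz rearrangement problem.

In both models, $\sum_pv_p=0$ and $S/2\le\|v_p\|\le S$. Moreover, each half of each epoch has a unit vector $\nu$ such that
$$
\langle v_p,\nu\rangle\ge R/4\quad\text{for every index $p$ used in that half.} \tag{4}
$$
In the cyclic model, take $\nu=\pm e_1$. In the free-order model, a half uses $m\le\lceil P/2\rceil\le2P/3$ distinct indices. Taking for $\nu$ the normalized sum of their vectors gives $\langle v_p,\nu\rangle=S\sqrt{(P-m)/(mP)}\ge S/\sqrt{2P}\ge R/4$.

Finally, fix $G\in(0,\infty]$. We consider runs with $\sum_i\zeta_i^k\le G$ for every $k$. Put $B=8SG$ and
$$
W(y)=\int_0^{\|y\|}\min\{(t-B)_+,\,2S\}\,dt,
$$
with $W=0$ if $G=\infty$. The gradient $\nabla W(y)$ is a non-negative multiple of $y$, has norm at most $2S$, and vanishes for $\|y\|\le B$. It is $1$-Lipschitz, being the composition of two non-expansive maps: subtraction of the projection on the ball of radius $B$, followed by projection on the ball of radius $2S$.

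The normalized components are
$$
\hat f_p(w)=F(w)+W(y)+\langle v_p,y\rangle,
$$
and their mean is $F+W$.

**Lemma 2.** *The function $F$ is coercive, $F\ge-10$, and $F(0)\le T\varphi(0)$. There is an absolute constant $\ell\ge1$ such that every $\nabla\hat f_p$ is $\ell$-Lipschitz.*

*Proof.* We have $-10\le V\le0$, $\psi\ge0$, $\psi(-1)=0$, and $\psi(\min\{u_+,u_-\})\ge|z|+\omega(y)-6$. Since $\varphi$ is non-negative and coercive, the first three claims follow.

For the last claim, consider $Q(t)=\sum_mc_m\pi_m$, where $|c_m|\le1$ and now $s_l=s(t_l)$ with $t\in\mathbb R^{2T}$. We have
$$
\frac{\partial Q}{\partial t_j}=s'(t_j)\,\beta_j\prod_{l<j}s_l,\qquad \beta_j=-c_j+\sum_{m>j}c_m(1-s_m)\prod_{j<l<m}s_l .
$$
Here $|\beta_j|\le2$, and $\beta_j$ does not depend on $t_1,\dots,t_j$. Let $A=\max|s''|$. Since $1-s$ is non-negative with $A$-Lipschitz derivative, $(s')^2\le2A(1-s)$. Hence
$$
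\|\nabla Q\|^2\le8A\sum_j\pi_j\le8A,\qquad|\partial_j^2Q|\le2A,
$$
$$
\sum_{i<j}(\partial_i\partial_jQ)^2\le16A^2\sum_{i<j}(1-s_i)(1-s_j)\prod_{l<j,\ l\ne i}s_l\le16A^2 .
$$
The last inequality holds because each summand is the probability that the first two failures occur at $i$ and $j$. Thus the gradient and Hessian of $Q$ are bounded independently of $T$.

For fixed $u_\pm$, the function $V$ and its first and second derivatives in $u_\pm$ are bounded multiples of such functions $Q$, composed with an affine map $x\mapsto t$ whose linear part has norm $\sqrt2$. So the gradient and Hessian of $V$ in $(x,u_+,u_-)$ are bounded by absolute constants.

The functions $\psi'$, $\psi''$ and $\varphi''$ are bounded, and $\|\nabla\omega\|,\|\nabla^2\omega\|\le1$. The chain rule therefore bounds $\|\nabla^2F\|$ by an absolute constant. The term $W$ adds at most $1$ to the Lipschitz constant. ∎

**Lemma 3.**

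*(i) If $x_j=0$ and $\partial_{x_j}F\ne0$, then $u_j>0$ and, when $j\ge2$, $x_{j-1}>1$.*

*(ii) If $x_T=0$, then $\|\nabla(F+W)\|>1/2$.*

*Proof.* When $|x_j|<\frac14$, we have $s_{2j}=0$ in a neighbourhood, so $\pi_m=0$ there for $m>2j$. Consequently
$$
\partial_{x_j}F=\varphi'(x_j)-s'(x_j+\tfrac12)\,s(u_j)\prod_{l\le2j-2}s_l . \tag{5}
$$
Since $\varphi'(0)=0$, this gives (i).

For (ii), note that $V$ is affine in each $s_m$ and stays in $[-10,0]$ for all values $s_m\in[0,1]$. Thus $|\partial V/\partial s_m|\le10$ and $|\partial_{x_j}V|\le40$. If some $x_j$ lies in $J$, then $|\partial_{x_j}F|\ge1$ and we are done.

Otherwise, every $x_j$ lies in $(-\frac14,\frac14)\cup(2,\infty)$. Let $j$ be the first index with $|x_j|<\frac14$; it exists because $x_T=0$. Then $s_l=1$ for $l\le2j-2$, and
$$V=-r(u_j)-s(x_j+\tfrac12)\,s(u_j).$$
If $u_j\ge1$, then (5) gives $\partial_{x_j}F\le-1$.

Suppose that $u_j<1$. The coefficient $a_\pm$ corresponding to $u_j$ is then at least $r'(u_j)-\psi'(u_j)\ge1$. There are two cases.

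- If $\omega\ge2$, then (2) gives $\|\nabla_y(F+W)\|\ge\|y\|/\omega\ge\sqrt3/2$, because $\nabla W$ is a non-negative multiple of $y$.
- If $\omega<2$, the other variable among $u_\pm$ equals $-u_j-2\omega>-5$. Its coefficient therefore vanishes, and (2) gives $|\partial_zF|\ge1$. ∎

### 3.2 The cost of approaching the tip

Define the *depth* of a point by
$$
\mu(w)=6-z+\frac{32}S\,\omega(y).
$$
This function is convex. Since $\omega\ge1$ and $S\ge32$,
$$
u_->0\ \Rightarrow\ \mu>7,\qquad\qquad u_+>0\ \Rightarrow\ \mu<6. \tag{6}
$$
Call an inner step *advancing* if it strictly decreases $\mu$. We first show that advancing steps start close to the axis, relative to their depth, and are short where $W$ is inactive.

**Lemma 4.** *Let $w'=w-\zeta\nabla\hat f_p(w)$ with $\zeta\ge0$.*

*(i) We have $\mu(w')\ge\mu(w)-132\zeta$.*

*(ii) If the step is advancing, then $\|y\|<\mu(w)$.*

*(iii) If the step is advancing and $\|y\|\le B$, then $\zeta\le32\mu(w)/R$.*

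*Proof.* We have $\|y'-y\|\le\zeta(139+2S+S)\le4S\zeta$. Since $\omega$ is $1$-Lipschitz, (2) gives
$$\mu(w')-\mu(w)\ge\zeta(a_--a_+-128).$$
By (3), this is always at least $-132\zeta$, and it is non-negative when $z+\omega(y)\ge6$. An advancing step therefore has $\|y\|<\omega(y)<6-z<\mu(w)$. This proves (i) and (ii).

If $\|y\|\le B$, then $\|y'-y\|\ge\zeta(S/2-139)\ge\zeta S/4$. Hence $\omega(y')-\omega(y)\ge\zeta S/4-2\omega(y)$. For an advancing step,
$$0>\mu(w')-\mu(w)\ge-4\zeta+8\zeta-64\,\omega(y)/S .$$
Thus $\zeta<16\,\omega(y)/S\le32\mu(w)/R$. ∎

The next lemma holds from every starting point. This matters because a correction may leave the iterate far from any controlled region. Put $\eta=14000/R\le0.07$.

**Lemma 5.** *Consider an epoch with $\sum_i\zeta_i\le G$, started anywhere, and let $\mu_i=\mu(\tilde w_i)$. Then*
$$\mu_j\ge\mu_i-\eta(\mu_i)_+\qquad\text{for }0\le i\le j\le P.$$

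*Proof.* It suffices to prove the bound with $\eta/2$ when $j\le q$ or $i\ge q$. Indeed, the map $t\mapsto t-\frac\eta2t_+$ is increasing, and its second iterate is at least $t-\eta t_+$.

We may assume that $\mu_j<\mu_i$. Let $i^*$ be the last index in $[i,j]$ at which the depth is maximal, and put $\mu^*=\mu_{i^*}$. Then $i^*<j$, and the step leaving $\tilde w_{i^*}$ is advancing. By Lemma 4(ii), $\|y_{i^*}\|<\mu^*$, so $\mu^*>0$. It is enough to prove $\mu_j\ge(1-\eta/2)\mu^*$.

Suppose first that some point of the epoch has $\|y\|>B$. Then $G<\infty$. The total motion of $y$ in the epoch is at most $4SG$, so
$$\mu^*>\|y_{i^*}\|>B-4SG=4SG\ge2RG .$$
Lemma 4(i) gives $\mu_j\ge\mu^*-132G\ge(1-66/R)\mu^*$.

Otherwise, $\nabla W$ vanishes at every point of the epoch. Let $j^*\in[i^*,j)$ be the last index from which an advancing step starts. Then $\|y_{j^*}\|<\mu_{j^*}\le\mu^*$. All the steps between $i^*$ and $j^*$ lie in one half, so (4) gives
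$$
2\mu^*\ge\langle y_{i^*}-y_{j^*},\nu\rangle\ge\Big(\frac R4-139\Big)\sum_{l=i^*+1}^{j^*}\zeta_l\ge\frac R8\sum_{l=i^*+1}^{j^*}\zeta_l .
$$
By Lemma 4(iii), $\zeta_{j^*+1}\le32\mu^*/R$. Hence $\sum_{l=i^*+1}^{j^*+1}\zeta_l\le48\mu^*/R$. No later step up to $j$ is advancing, so Lemma 4(i) yields
$$\mu_j\ge\mu_{j^*+1}\ge(1-6336/R)\mu^*\ge(1-\eta/2)\mu^*. \qquad∎$$

We now include the outer move. Let $\bar\mu=\min\{7,\max\{6,\mu\}\}$.

**Lemma 6.** *Let epoch $k$ be non-rejected, with $\sum_i\zeta_i^k\le G$.*

*(i) From one of its inner points to a later one, $\bar\mu$ decreases by at most $7\eta<1$.*

*(ii) From one of its inner points to a later one, or to $w^{k+1}$, $\bar\mu$ decreases by at most $R_0b_k$.*

*Proof.* For every $\lambda\ge0$,
$$
\mu(w')\ge\mu(w)-\lambda\,\mu(w)_+\quad\Longrightarrow\quad\bar\mu(w')\ge\bar\mu(w)-7\lambda. \tag{7}
$$
This is trivial for $\lambda\ge1$. For $\lambda<1$, the hypothesis gives $\mu(w')\ge\min\{\mu(w),7\}-7\lambda$, and truncation to $[6,7]$ is monotone and $1$-Lipschitz. Part (i) now follows from Lemma 5.

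Since $\bar\mu$ never decreases by more than $1$, part (ii) is clear when $b_k=1$. It remains to treat a move with factor $\rho\ge1$ and $b_k=\rho/R$. Here $\tilde w_P^k=\frac1\rho w^{k+1}+(1-\frac1\rho)w^k$, so convexity gives
$$\mu(w^{k+1})\ge\mu_P+(\rho-1)(\mu_P-\mu_0).$$
By Lemma 5, $\mu_P-\mu_0\ge-\eta(\mu_0)_+$ and $(\mu_0)_+\le2(\mu_P)_+$. Hence
$$\mu(w^{k+1})\ge\mu_P-2(\rho-1)\eta\,(\mu_P)_+ .$$
By (7) and part (i), the total decrease is at most $7\eta+14(\rho-1)\eta\le14\rho\eta\le R_0\rho/R$. ∎

We can now prove the main result.

**Proposition 7.** *There are absolute constants $c,C>0$ with the following property. Fix either model, $P\ge2$, and $L,\Delta,\sigma,\epsilon>0$ with $R\ge R_0$ and $N\ge C$. Fix $\Gamma\in(0,\infty]$. There is a problem of dimension at most $N+P+1$, with $w^0=0$, which satisfies Assumptions 1, 2 and 4 and for which the following holds.*

*(i) Consider any run of Algorithm 1 with $\sum_i\zeta_i^k\le\Gamma$ for all $k$. If $w^K$ is $\epsilon$-stationary, then*
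$$\sum_{k<K}b_k\ge cN .$$
*In particular, if $M$ of these $K$ epochs end with a correction, then*
$$\frac KR+M\ge cN. \tag{8}$$

*(ii) If $\Gamma<\infty$, the problem also satisfies Assumption 3, and $\bar f(w^0)\le\Delta+C\sigma^2(\Gamma+1/L)$.*

*Proof.* Let $C_1=\varphi(0)+10$, $T=2\lfloor N/(8\ell C_1)\rfloor$ and $G=L\Gamma/\ell$. For $N\ge8\ell C_1$, we have
$$\frac N{8\ell C_1}\le T\le\frac N{4\ell C_1}.$$
Define
$$
f_p(w)=\frac{4\epsilon^2\ell}L\left[\hat f_p\Big(\frac{Lw}{2\epsilon\ell}\Big)+\kappa\right],
$$
where $\kappa=10+SB+S^2$ if $\Gamma<\infty$, and $\kappa=0$ otherwise.

By Lemma 2, the gradients are $L$-Lipschitz, $f$ is coercive, and the initial gap of $\bar f$ is at most $4\epsilon^2\ell C_1T/L\le\Delta$. Also, $\|\nabla f_p-\nabla\bar f\|=2\epsilon\|v_p\|\le\sigma$. Thus Assumptions 1, 2 and 4 hold.

For (ii), the inequality $W(y)\ge2S(\|y\|-B)-2S^2$ and $W\ge0$ give
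$$W(y)+\langle v_p,y\rangle\ge\tfrac12W(y)-S\|y\|\ge-SB-S^2 .$$
Hence $\hat f_p+\kappa\ge F+10$, which is non-negative and coercive. Moreover,
$$\bar f(0)\le\frac{4\epsilon^2\ell}L\big(C_1T+8S^2G+S^2\big)\le\Delta+\sigma^2(8\Gamma+\ell/L).$$

For (i), rescale the run by $L/(2\epsilon\ell)$. It becomes a run on the functions $\hat f_p$, with the same moves and with stepsizes multiplied by $L/\ell$. So the stepsizes of each epoch sum to at most $G$. Its final point satisfies $\|\nabla(F+W)\|\le1/2$, and therefore has $x_T\ne0$ by Lemma 3(ii).

List chronologically the inner points $\tilde w_0^k,\dots,\tilde w_P^k$ of all non-rejected epochs $k<K$. Each listed point, and also $w^K$, is a linear combination of component gradients at earlier listed points. Furthermore, $\partial_{x_j}\hat f_p=\partial_{x_j}F$ for all $p$.

There is therefore a first position $n_T$ in the list at which $\partial_{x_T}F\ne0$. At that position $x_T=0$, so Lemma 3(i) gives $u_T>0$ and $x_{T-1}\ne0$. Repeating the argument yields positions
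$$n_1<n_2<\dots<n_T$$
with $u_j>0$ at position $n_j$. By (6), $\bar\mu=7$ at $n_{2l-1}$ and $\bar\mu=6$ at $n_{2l}$, for $l=1,\dots,T/2$.

Let $k_l$ and $k_l'$ be the epochs containing positions $n_{2l-1}$ and $n_{2l}$. Lemma 6(i) gives $k_l<k_l'$, and clearly $k_l'\le k_{l+1}$. Hence each epoch belongs to at most two of the intervals $[k_l,k_l']$. Rejected epochs do not move the iterate, so Lemma 6(ii) gives
$$1\le R_0\sum_{k=k_l}^{k_l'}b_k .$$
Summing over $l$, we obtain
$$\sum_{k<K}b_k\ge\frac T{4R_0}\ge\frac N{32\,\ell C_1R_0}.$$
Finally, an epoch without a correction has weight at most $1/R$, and every epoch has weight at most $1$. This proves (8). ∎

The constant $c$ does not depend on $\Gamma$. A finite $\Gamma$ is needed only for part (ii), and it places no restriction on the outer moves. For randomized methods, the bound holds on every sample path.

Propositions 1 and 7 characterize the successful sequences of extrapolation factors up to an absolute constant. For example, with no free moves and factors at most $\rho\in[1,R]$, the optimal worst-case number of epochs is $\Theta(NR/\rho)$. Inequality (8) also shows that, for large $R$, a method running in $O(N)$ epochs must correct a constant fraction of them.

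## 4 Computational effort of CMA and CMA Light

### 4.1 Counting evaluations of the objective

Fix $\zeta^0>0$ and $\delta\in(0,1)$. Let $E_k$ be the number of evaluations of $f$ made in epoch $k$, and let $E=\sum_{k<K}E_k$. Call an instance of Algorithm 1 *linesearch-controlled* if all its inner stepsizes are at most $\zeta^0$, it makes no free moves, and
$$\rho_k\le\delta^{-E_k}.$$

CMA and CMA Light, with the update $w^{k+1}=w^k+\alpha^kd^k$, belong to this class. Their linesearch starts from $\alpha=\zeta^k$ and evaluates $f$ before each division of $\alpha$ by $\delta$. Changing the acceptance test, the estimate of $f$, or the rule for reducing $\zeta^k$ keeps a method in the class.

**Proposition 8.** *On the problem of Proposition 7 with $\Gamma=P\zeta^0$, every linesearch-controlled run for which $w^K$ is $\epsilon$-stationary satisfies*
$$\frac KR+\frac{E\log(1/\delta)}{\log R}\ge cN .$$

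*Proof.* Let $t^*=\log R/\log(1/\delta)$. The convex function $t\mapsto\delta^{-t}/R$ equals $1/R$ at $0$ and $1$ at $t^*$. Therefore $\min\{1,\delta^{-t}/R\}\le1/R+t/t^*$ for all $t\ge0$. It follows that $b_k\le1/R+E_k/t^*$. Sum over $k$ and apply Proposition 7. ∎

Thus, for fixed $P,L,\Delta,\sigma,\delta$ and $\epsilon\to0$,
$$
K=\Omega(\epsilon^{-3})\qquad\text{or}\qquad E=\Omega\big(\epsilon^{-2}\log(1/\epsilon)\big). \tag{9}
$$

### 4.2 Comparison with CMA

The first alternative in (9) is attained with $E=0$, by Proposition 1 with $\rho_k=1$. To see that the second is also sharp, we check that CMA attains it. The argument is a standard linesearch analysis; compare [18].

CMA [2] has parameters $\zeta^0,\tau>0$ and $\theta,\gamma,\delta\in(0,1)$. An epoch from $w$ uses a permutation and a single stepsize $\zeta$, and ends at $w+\zeta d$. If $f(w+\zeta d)\le f(w)-\gamma\zeta$, this point is accepted and $\zeta$ is kept. Otherwise CMA proceeds as follows.

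1. It sets $\alpha=0$ if $\|d\|\le\tau\zeta$ or $f(w+\zeta d)>f(w)-\gamma\zeta\|d\|^2$. If neither holds, it starts from $\alpha=\zeta$ and replaces $\alpha$ by $\alpha/\delta$ as long as
$$f\big(w+\tfrac\alpha\delta d\big)\le\min\big\{f(w)-\gamma\tfrac\alpha\delta\|d\|^2,\ f(w+\alpha d)\big\}.$$
2. If $\alpha>0$, it moves to $w+\alpha d$. If $\alpha=0$, it accepts $w+\zeta d$ when $f(w+\zeta d)\le f(w^0)$, and rejects the epoch otherwise.
3. It replaces $\zeta$ by $\theta\zeta$ if $\alpha\|d\|^2\le\tau\zeta$.

**Proposition 9.** *Let Assumptions 1, 2 and 4 hold and let $0<\epsilon\le1/2$. For any permutations, CMA reaches an $\epsilon$-stationary iterate with $K=O(\epsilon^{-2})$ and $E=O(\epsilon^{-2}\log(1/\epsilon))$. The constants depend only on $P,L,\Delta,\sigma$ and the parameters of CMA.*

*Proof.* We write $C$ for any such constant. All iterates satisfy $f(w^k)\le f(w^0)$, so $\|\nabla f_p(w^k)\|\le\sqrt{2L\Delta}+\sigma$. Hence
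$$\|\tilde w_i-w\|\le(1+L\zeta^0)\|\tilde w_{i-1}-w\|+C\zeta .$$
By induction, $\|\tilde w_i-w\|\le C\zeta$. It follows that $\|d+\nabla f(w)\|\le C\zeta$ and $\|d\|\le C$.

Consider an epoch in which $\zeta$ is reduced. We claim that $\|d\|^2\le C\zeta$. This is clear if $\|d\|\le\tau\zeta$. Otherwise, the mean value theorem applied to the failed linesearch test gives $t\in(0,\zeta+\alpha/\delta]$ with $\langle\nabla f(w+td),d\rangle\ge-\gamma\|d\|^2$. Since $\alpha\|d\|^2\le\tau\zeta$,
$$(1-\gamma)\|d\|^2\le C\zeta\|d\|+PLt\|d\|^2\le C\zeta .$$
Thus $\|\nabla\bar f(w)\|^2\le C\zeta$ at every reduction. Until an $\epsilon$-stationary iterate is reached, we therefore have $\zeta\ge\epsilon^2/C$, and there are $O(\log(1/\epsilon))$ reductions.

An epoch with a reduction increases $f$ by at most $C\zeta$, and these increases sum to at most $C\zeta^0/(1-\theta)$. Every other epoch decreases $f$ by at least $\gamma\min\{1,\tau\}\zeta$. Hence $K\le C\epsilon^{-2}$.

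If $\alpha>0$, then $\gamma\alpha\tau^2\zeta^2\le\gamma\alpha\|d\|^2\le P\Delta$. So $\alpha/\zeta\le C\epsilon^{-6}$, and each epoch makes $O(\log(1/\epsilon))$ evaluations. ∎

Count an epoch and an evaluation of $f$ as one pass over the data each. Under Assumptions 1–4, with fixed parameters and unrestricted dimension, the optimal worst-case number of passes of a linesearch-controlled method is therefore
$$\Theta\big(\epsilon^{-2}\log(1/\epsilon)\big),$$
and the original CMA attains it.

**Remark.** We claim no corresponding upper bound for CMA Light, because the version printed in [1] can stall. Take a single component $f(w)=w^2/2$, with $w^0\ne0$ and $\zeta^0<1$. The accumulated loss of epoch $k$ is $f(w^k)$, so the opening test of its linesearch always returns zero. The stepsize is then kept only when the non-negative, non-increasing reference value $\phi^k$ falls by at least $\gamma\zeta^k$. Hence $\sum_k\zeta^k\le f(w^0)/\gamma+\zeta^0/(1-\theta)$. Since $\alpha^k\in\{0,\zeta^k\}$, the iterates $w^k=w^0\prod_{l<k}(1-\alpha^l)$ have a non-zero, non-stationary limit. Proposition 8 applies to this version and to any repair of its tests.

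## 5 Conclusions and further research

At high accuracy and in high dimension, the worst-case progress of an epoch extrapolated by a factor $\rho\ge1$ is proportional to $\min\{1,\rho/R\}$. Rare corrections therefore cannot improve the order of the uncontrolled rate, however well they are timed. Among linesearch-controlled methods, lowering the order of the number of evaluations below that of CMA forces $\Omega(\epsilon^{-3})$ epochs.

These worst-case statements are compatible with the practical savings reported in [1, 3]. The bound on evaluations also depends on how the extrapolation is obtained. The method of [6] uses knowledge of $L$, and F-CMA expands its step on a cheap model of $f$. They are subject to (8), taking $\Gamma=\infty$ if necessary, but not to Proposition 8.

We have not determined the trade-off in fixed dimension, under a fixed Lipschitz bound on the Hessian, or with momentum inside the epoch.
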